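\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\QC}{\mathrm{QC}}
\newcommand{\QG}{\mathrm{QG}}
\newcommand{\RSI}{\mathrm{RSI}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Bounds in Every Dimension for Stochastic Optimization\\
under Quasar-Convexity and Restricted Secant Inequalities}
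\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error of first-order stochastic optimization, in every
dimension $d$, for $L$-smooth functions that satisfy $\tau$-Quasar-Convexity (QC),
QC with $\mu$-Quadratic Growth (QG), or the $\mu$-Restricted Secant Inequality (RSI).
The lower bounds of Saad, Lee and Orabona for these classes lose a logarithmic
factor and need a dimension that grows with the class parameters. We remove both
restrictions and give matching algorithms. Let $T$ be a large budget, $\sigma^2$
the noise variance, $D$ the initial distance and $\kappa=L/\mu$. Under QC, the
error is of order $D\sigma/\sqrt T$ times $1$, $\tau^{-1/2}$ or $\tau^{-1}$,
according as $d=1$, $d=2$ or $d\ge3$. So stochastic gradient descent is optimal
already in dimension three. Under RSI, the error is of order $\sigma^2/(\mu T)$
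times $1$, $\sqrt{1+\log\kappa}$ or $\kappa^{(d-2)/(d+2)}$. The constants are
universal. Under QC and QG together, our bounds match up to a constant factor and
a constant rescaling of $\kappa$.
\end{abstract}

\section{Overview and Main Contributions}\label{sec:intro}

Several relaxations of convexity allow Stochastic Gradient Descent (SGD) to reach
a global minimum, at a rate that deteriorates with a parameter of the relaxation.
We ask how much of this deterioration is unavoidable in a given dimension. The
problem is
\[
\min_{x\in\R^d}\ f(x),
\]
where $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. The algorithm
receives $T$ unbiased gradient estimates of variance at most $\sigma^2$. The set
$\cX^*$ of minimizers is convex and meets the closed Euclidean ball $B(0,D)$. We
write $f^*$ for the minimum and $x_p$ for the projection of $x$ onto $\cX^*$. For
$\tau\in(0,1]$ and $0<\mu\le L$, we consider the following conditions, each
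required at every $x\in\R^d$:
\begin{align*}
(\tau\text{-}\QC)&:\quad \ip{\nabla f(x)}{x-x_p}\ge\tau\,(f(x)-f^*),\\
(\mu\text{-}\QG)&:\quad f(x)-f^*\ge\tfrac\mu2\norm{x-x_p}^2,\\
(\mu\text{-}\RSI)&:\quad \ip{\nabla f(x)}{x-x_p}\ge\mu\norm{x-x_p}^2.
\end{align*}
Put $\kappa=L/\mu$. For the classes $\QC$, $\QC\cap\QG$ and $\RSI$,
\citet{saad2025} proved lower bounds of respective orders
\begin{equation}\label{eq:old}
\frac{D\sigma}{\tau\sqrt{T\log(2/\tau)}},\qquad
\frac{\sigma^2}{\mu\tau^2T\log(2/\tau)},\qquad
\frac{\kappa\sigma^2}{\mu T\log(2\kappa)}.
\end{equation}
Without the logarithms, these are the rates of SGD. The first two bounds require
$d=\Omega(\log(2/\tau))$ and the third requires $d=\Omega(\log(2\kappa))$. That
paper asks whether the logarithms can be removed. It also gives a faster
one-dimensional method, as evidence that a parameter-dependent threshold on $d$ is
necessary.

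We show that the logarithms can be removed. We also find the rate in all the
dimensions that \eqref{eq:old} leaves out. The logarithmic threshold on $d$ turns
out to be correct for RSI. For QC, the threshold is $d=3$, whatever the value of
$\tau$.

\paragraph{Truncated Likelihood Ratios.}
Like \citet{saad2025}, we hide a steep well at an unknown point $z$ and compare the
feedback with that of a reference field that does not depend on $z$. They bound the
Kullback--Leibler divergence between the two feedback laws and apply Pinsker's
inequality, which needs the divergence to be $O(1)$. But locating $z$ takes an
amount of information of order $d$, and this mismatch causes the logarithms. We
instead stop the likelihood ratio when the accumulated signal reaches $d/4$ and
bound its second moment. The information in a query is then governed by the energy
$\int\norm{\nabla W}^2$ of the well $W$. A well of unit depth with a core of radius
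$r$ can have energy of order $r^{d-2}$ when $d\ge3$, and of order $1/\log(1/r)$
when $d=2$. In dimension one, narrowing the well does not help. This explains the
three regimes below.

\paragraph{Main Results.}
The following statements concern the smallest worst-case value of
$\E[f(\hat x)]-f^*$ over all adaptive randomized algorithms, for $T$ above a
threshold that depends on the problem parameters. The constants hidden by
$\Theta(\cdot)$ are universal. In particular, they do not depend on $d$.

\begin{theorem}[Informal]
For $L$-smooth $\tau$-QC functions, the minimax error is
\[
\Theta\Bigl(\frac{D\sigma}{\sqrt T}\Bigr)\ \text{ if }d=1,\qquad
\Theta\Bigl(\frac{D\sigma}{\sqrt{\tau T}}\Bigr)\ \text{ if }d=2,\qquad
\Theta\Bigl(\frac{D\sigma}{\tau\sqrt T}\Bigr)\ \text{ if }d\ge3.
\]
\end{theorem}

Under quadratic growth, the condition number limits how narrow a well can be.

\begin{theorem}[Informal]
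For $L$-smooth, $\tau$-QC and $\mu$-QG functions, the minimax error is
$\Theta(\sigma^2/(\mu T))$ times
\[
1\ \text{ if }d=1,\qquad
\min\{\tau^{-1},1+\log\kappa\}\ \text{ if }d=2,\qquad
\min\{\tau^{-2},\Theta(\kappa)^{(d-2)/2}\}\ \text{ if }d\ge3.
\]
\end{theorem}

For RSI, the rate moves gradually from the strongly convex rate to the rate of SGD.

\begin{theorem}[Informal]
For $L$-smooth $\mu$-RSI functions, the minimax error is
$\Theta(\sigma^2/(\mu T))$ times
\[
1\ \text{ if }d=1,\qquad \sqrt{1+\log\kappa}\ \text{ if }d=2,\qquad
\kappa^{(d-2)/(d+2)}\ \text{ if }d\ge3.
\]
\end{theorem}

The lower bounds use isotropic Gaussian noise and have explicit conditions on $T$.
The upper bounds assume only bounded variance and allow several minimizers.

\paragraph{Paper outline.}
Section~\ref{sec:related} compares these results with earlier work.
Section~\ref{sec:lb} states the lower bounds and sketches one proof.
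Section~\ref{sec:ub} states the upper bounds and describes the algorithms. The
complete proofs are in the appendices.

\section{Related Work and Class Comparisons}\label{sec:related}

Quasar-convexity was used by \citet{hardt2018} to analyze the learning of linear
dynamical systems. \citet{hinder2020} gave nearly matching bounds for it in the
noiseless setting. With noisy gradients, \citet{jin2020} proved the rate
$O(D\sigma/(\tau\sqrt T))$ for SGD. The SGD rates for $\QC\cap\QG$ and $\RSI$ are
in \citet[Theorem~4.1]{saad2025}. Lower bounds for stochastic convex problems go
back to \citet{nemirovski1983}; see also \citet{agarwal2009} and
\citet{raginsky2011}.

The closest work is that of \citet{saad2025}. To our knowledge, \eqref{eq:old}
gives the best earlier dependence on $\tau$ and $\kappa$ for the three classes. We
take from that paper the hidden radial well, the reference field, and the
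quadratic terms that enforce QG and RSI. Our well has a different shape, and we
use a different change of measure. For $d=1$ and subGaussian noise, their
Theorem~4.2 gives high-probability errors $\tilde O(\sigma^2/(\mu T))$ for $\RSI$
and $\tilde O(\sigma^2/(\mu\tau T))$ for $\QC\cap\QG$, and they leave the
bounded-variance case open. We obtain expected error $O(\sigma^2/(\mu T))$ for both
classes under bounded variance.

Later work has treated the Polyak--\L{}ojasiewicz (PL) condition
$\norm{\nabla f}^2\ge2\nu(f-f^*)$. \citet{masiha2026} and \citet{ou2026} proved
that $\Omega(L\sigma^2/(\nu^2\eps))$ queries are needed for accuracy $\eps$ in high
dimension. For $d\le3$, \citet{ou2026} also gave algorithms whose noise term is
$\tilde O(\sigma^2/(\nu\eps))$. These reconstruct function values from line
integrals shared along a dyadic tree, and use the gradient-flow trapping of
\citet{bubeck2020}. Our algorithms also use line integrals arranged in a tree, and
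our planar method also traps a minimizer in shrinking squares.

Other ideas that we borrow are knockout tournaments with a precision that varies
by round \citep{feige1994,falahatgar2017}, medians of independent estimates
\citep{nemirovski1983}, and truncation of a likelihood ratio before taking its
second moment \citep{ingster2003}. The distinction between dimensions one, two and
three is familiar from estimation based on noisy differences
\citep{barooah2009}.

\paragraph{Class Comparison.}
Relations among conditions of this kind are surveyed by \citet{karimi2016}. By the
Cauchy--Schwarz inequality, an $L$-smooth $\mu$-RSI function is PL with
$\nu=\mu^2/L$, and a $\tau$-QC and $\mu$-QG function is PL with $\nu=\tau^2\mu/4$.
With these constants, an error of order $\sigma^2/(\nu T)$ only reproduces the
rates of SGD. In the other direction, a lower bound for PL functions need not hold
for a subclass. So the PL results do not give ours through these inclusions.
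Table~\ref{tab:rates} collects the rates.

\begin{table}[t]
\centering\small
\caption{Minimax error for large $T$, as a multiple of the unit in the first row.
The second row is due to \citet{saad2025}; for $\QC\cap\QG$ it also requires
$\kappa\ge202$. The last three rows are the lower and upper bounds proved here.}
\label{tab:rates}
\medskip
\begin{tabular}{lccc}
\toprule
 & $\QC\cap\QG$ & $\RSI$ & $\QC$\\
\midrule
Unit & $\sigma^2/(\mu T)$ & $\sigma^2/(\mu T)$ & $D\sigma/\sqrt T$\\[2pt]
Earlier lower bound, large $d$ & $\tau^{-2}/\log(2/\tau)$ & $\kappa/\log(2\kappa)$
 & $\tau^{-1}/\sqrt{\log(2/\tau)}$\\
\midrule
$d=1$ & $1$ & $1$ & $1$\\[2pt]
$d=2$ & $\min\{\tau^{-1},1+\log\kappa\}$ & $\sqrt{1+\log\kappa}$ & $\tau^{-1/2}$\\[2pt]
$d\ge3$ & $\min\{\tau^{-2},\Theta(\kappa)^{(d-2)/2}\}$ & $\kappa^{(d-2)/(d+2)}$
 & $\tau^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lb}

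We first fix the model. From now on $\QC$, $\QC\cap\QG$ and $\RSI$ denote the
classes of $L$-smooth functions on $\R^d$ that satisfy the named conditions and
whose set of minimizers is convex and meets $B(0,D)$. The letters $c,C$ denote
positive universal constants, which may change between occurrences.

\begin{definition}\label{def:oracle}
Let $\sigma>0$. An oracle for $f$ answers a query $x$ with a random vector $g$,
drawn with fresh randomness from a law that depends only on $x$, such that
$\E g=\nabla f(x)$ and $\E\norm{g-\nabla f(x)}^2\le\sigma^2$. The Gaussian oracle
draws $g$ from $\mathcal N(\nabla f(x),\frac{\sigma^2}{d}I_d)$. The minimax error
of a class $\mathcal F$ is
\[
\eps_T^*(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\
\sup_{\text{oracles}}\ \E[f(\hat x)]-f^*.
\]
An algorithm knows $\sigma$ and the class parameters, may be randomized, makes at
most $T$ adaptive queries in $\R^d$, and outputs any $\hat x\in\R^d$.
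\end{definition}

Let $\alpha=\min\{d-1,2\}$. For $y\ge1$ define
\[
\Phi_d(y)=\begin{cases}1,&d=1,\\ \sqrt{1+\log y},&d=2,\\
y^{(d-2)/(d+2)},&d\ge3,\end{cases}
\qquad
\Psi_d(y)=\begin{cases}1,&d=1,\\ 1+\log y,&d=2,\\
y^{(d-2)/2},&d\ge3,\end{cases}
\]
and set $\Psi_d(y)=1$ for $y<1$. The next three theorems hold for every $d\ge1$,
even when the oracle is known to be Gaussian.

\begin{theorem}\label{thm:qg}
If $T\ge\sigma^2/(\mu\tau D)^2$, then
\[
\eps_T^*(\QC\cap\QG)\ge c\,\frac{\sigma^2}{\mu T}\,
\min\bigl\{\tau^{-\alpha},\,\Psi_d(\kappa/100)\bigr\}.
\]
\end{theorem}

\begin{theorem}\label{thm:rsi}
If $T\ge\sigma^2/(\mu D)^2$, then
\[
\eps_T^*(\RSI)\ge c\,\frac{\sigma^2}{\mu T}\,\Phi_d(\kappa).
\]
\end{theorem}

\begin{theorem}\label{thm:qc}
If $\Lambda:=LD\sqrt T/\sigma\ge1$, then
\[
\eps_T^*(\QC)\ge c\,\frac{D\sigma}{\sqrt T}\,
\min\bigl\{\tau^{-\alpha/2},\,\Phi_d(\Lambda)\bigr\}.
\]
\end{theorem}

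These bounds remain valid if the algorithm is confined to $B(0,D)$, or if the class
is enlarged by dropping the bound $D$. They therefore apply in the setting of
\citet{saad2025}, and they strengthen each of the three bounds in \eqref{eq:old}
under its own hypotheses.
\begin{itemize}
\item For $\QC\cap\QG$, those hypotheses are $\kappa\ge202$ and
$d\ge3\log_{5/4}(2/\tau)$. They give
$\Psi_d(\kappa/100)\ge2^{(d-2)/2}\ge\tau^{-2}$, so our bound is
$c\sigma^2/(\mu\tau^2T)$. If $\kappa\ge100\tau^{-4}$, dimension three is enough for
this bound.
\item For $\RSI$, the hypothesis $d\ge2\log_{5/4}(2\kappa)$ gives
$\Phi_d(\kappa)\ge e^{-1/2}\kappa$, so our bound is $cL\sigma^2/(\mu^2T)$.
\item For $\QC$, the hypotheses imply $d\ge30\log(2/\tau)$ and
$\Lambda\ge1/(\tau\sqrt{\log(2/\tau)})\ge1$. Our bound is then at least
$c\min\{D\sigma/(\tau\sqrt T),LD^2\}$. The second term is necessary, because the
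output $0$ has error at most $LD^2/2$.
\end{itemize}

\paragraph{Proof Sketch of Theorem~\ref{thm:qg}.}
We describe the case $d\ge3$ and $\kappa\ge100$. Appendix~\ref{app:lb} proves all
three theorems in full.

\textbf{Function Construction.}
Draw $z$ uniformly from $B(0,R)$ and take $\gamma\ge\tau$. Let $W$ be a radial
function that rises from $0$ to $1$ within a radius $r\le1/2$ and equals
$(\norm x/r)^\gamma$ beyond it. Set
\[
f_z(x)=4\mu R^2\,W\Bigl(\frac{x-z}{R}\Bigr)+\mu(\norm x-R)_+^2.
\]
The power-law tail gives QC. The second term gives QG far from $z$ and reveals
nothing about $z$. Smoothness allows any $r\ge5/\sqrt\kappa$.

\textbf{Energy of the Well.}
The core contributes $O((2r)^{d-2})$ to the average of $\norm{\nabla W}^2$ over
$B(0,1/2)$. We choose $r$ so that $(2r)^{d-2}=\gamma^2$. The tail then also
contributes $O(\gamma^2)$, because $\norm x^{-2}$ is locally integrable for
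$d\ge3$. The constraint on $r$ becomes $\gamma^{-2}\le(\kappa/100)^{(d-2)/2}$.

\textbf{Change of Measure.}
Take $R=c\sigma/(\mu\gamma\sqrt T)$. For any fixed sequence of queries, the
accumulated signal-to-noise ratio exceeds $d/4$ only for an $O(2^{-d})$ fraction of
the points $z$. The likelihood ratio stopped at that level has second moment at
most $e^{d/4}$. Since $e^{1/4}<2$, the output is at distance at least $R/2$ from
$z$ with constant probability. In that case the error is at least $4\mu R^2$.

\section{Upper Bounds}\label{sec:ub}

The lower bounds are attained in every dimension.

\begin{theorem}\label{thm:ub}
For each class there is a threshold $T_0$, depending only on $d$, $\sigma$ and the
class parameters, such that for $T\ge T_0$,
\begin{align*}
\eps_T^*(\QC\cap\QG)&\le C\,\frac{\sigma^2}{\mu T}\,
 \min\bigl\{\tau^{-\alpha},\,\Psi_d(C\kappa)\bigr\},\\
\eps_T^*(\RSI)&\le C\,\frac{\sigma^2}{\mu T}\,\Phi_d(\kappa),\\
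\eps_T^*(\QC)&\le C\,\frac{D\sigma}{\sqrt T}\,\tau^{-\alpha/2}.
\end{align*}
\end{theorem}

For large $T$ the minimum in Theorem~\ref{thm:qc} equals $\tau^{-\alpha/2}$, so the
statements of Section~\ref{sec:intro} follow. The factors $\tau^{-2}$ and
$\tau^{-1}$ for $d\ge3$ are the known guarantees of SGD. The other upper bounds
come from a procedure that searches a ball known to contain a minimizer. To state
it, write
\[
\Gamma(x)=f(x)-f^*,\qquad \dist(x)=\norm{x-x_p}.
\]
For RSI functions we use the convention $\tau=0$ and $1/\tau=\infty$. With
$C_0=4\cdot15^6$, put
\[
G_1(M)=1,\qquad G_2(M)=\min\{1/\tau,\,1+\log M\},\qquad
G_d(M)=(C_0M)^{(d-2)/2}\quad(d\ge3).
\]

\begin{theorem}\label{thm:local}
Let $f$ belong to $\QC$ or to $\RSI$. Let $x_0\in\R^d$ and $R,\eps>0$, with
$M:=LR^2/\eps\ge1$. There is an algorithm that always makes at most
\[
C\,G_d(M)\Bigl(\frac{\sigma^2R^2}{\eps^2}+M\log^3(2M)\Bigr)
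\]
queries and always returns a point $\hat x\in B(x_0,3R)$. If $\dist(x_0)\le R$,
then $\E\,\Gamma(\hat x)\le\eps$.
\end{theorem}

For $d=1$, the algorithm integrates the noisy derivative and minimizes the result.
For $d\ge3$, it runs a knockout tournament on nested nets and decides each match by
line integrals. Only the matches along one branch affect the error, so no union
bound over the net is needed. These two cases use only the smoothness of $f$.

In the plane, all $n$ levels of such a tournament cost the same and their errors
add up. This leads to a factor $n^3$ in the number of queries, whereas we need a
factor $n$. We use the geometry of the classes instead. For a square $u$, let
$a(u)$ be the smallest average of $\Gamma$ over segments near $u$ whose length is
the side of $u$. Away from a fixed minimizer, $a$ cannot decrease when we pass to a
subsquare. A decrease therefore locates the minimizer. We detect a decrease by
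resampling the suspicious subsquares, whose total area shrinks geometrically when
there is none.

Theorem~\ref{thm:local} is proved in Appendices~\ref{app:tour} and~\ref{app:plane},
and Theorem~\ref{thm:ub} in Appendix~\ref{app:ub}.

\section{Conclusion}

The logarithmic factors in \eqref{eq:old} are not needed, and the role of the
dimension depends on the class. The rate of SGD is optimal up to a constant from
$d=3$ under QC, and from $d$ of order $\log\kappa$ under RSI. Below these
thresholds there are faster methods, and we have found their optimal rates.

Three questions remain. For $\QC\cap\QG$ with $d\ge3$, our two bounds have
different constants in the base of $\Theta(\kappa)^{(d-2)/2}$. They agree up to a
constant for each fixed $d$, but can differ by a factor $C^d$ when this term is the
smaller one. Next, we have not optimized $T_0$, so the lower-order terms are open.
Finally, our upper bounds allow queries outside $B(0,D)$, and we have not treated
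constrained versions of them.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2009)]{agarwal2009}
A.~Agarwal, P.~Bartlett, P.~Ravikumar and M.~Wainwright.
Information-theoretic lower bounds on the oracle complexity of convex optimization.
\emph{NeurIPS}, 2009.

\bibitem[Barooah and Hespanha(2009)]{barooah2009}
P.~Barooah and J.~Hespanha.
Error scaling laws for linear optimal estimation from relative measurements.
arXiv:0904.2863, 2009.

\bibitem[Bubeck and Mikulincer(2020)]{bubeck2020}
S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020.

\bibitem[Falahatgar et~al.(2017)]{falahatgar2017}
M.~Falahatgar, A.~Orlitsky, V.~Pichapati and A.~T. Suresh.
Maximum selection and ranking under noisy comparisons. \emph{ICML}, 2017.

\bibitem[Feige et~al.(1994)]{feige1994}
U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal.
Computing with noisy information. \emph{SIAM Journal on Computing}, 23(5), 1994.

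\bibitem[Goldberg and Jerrum(1995)]{goldberg1995}
P.~Goldberg and M.~Jerrum.
Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by
real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem[Hardt et~al.(2018)]{hardt2018}
M.~Hardt, T.~Ma and B.~Recht.
Gradient descent learns linear dynamical systems. \emph{JMLR}, 19, 2018.

\bibitem[Hinder et~al.(2020)]{hinder2020}
O.~Hinder, A.~Sidford and N.~Sohoni.
Near-optimal methods for minimizing star-convex functions and beyond.
\emph{COLT}, 2020.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Yu.~Ingster and I.~Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Jin(2020)]{jin2020}
J.~Jin. On the convergence of first order methods for quasar-convex optimization.
arXiv:2010.04937, 2020.

\bibitem[Karimi et~al.(2016)]{karimi2016}
H.~Karimi, J.~Nutini and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the
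Polyak--\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.

\bibitem[Masiha et~al.(2026)]{masiha2026}
S.~Masiha, N.~Kiyavash and P.~Thiran.
Sharp first-order lower bounds under $\alpha$-Polyak--\L{}ojasiewicz conditions.
arXiv:2606.28278, 2026.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~Nemirovski and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Ou and Wang(2026)]{ou2026}
W.~Ou and X.~Wang.
Tight heavy-tailed complexity bounds for optimizing Polyak--\L{}ojasiewicz
objectives. arXiv:2609.03990, 2026.

\bibitem[Raginsky and Rakhlin(2011)]{raginsky2011}
M.~Raginsky and A.~Rakhlin.
Information-based complexity, feedback and dynamics in convex programming.
\emph{IEEE Transactions on Information Theory}, 57(10), 2011.

\bibitem[Saad et~al.(2025)]{saad2025}
E.~M. Saad, W.-C. Lee and F.~Orabona.
New lower bounds for stochastic non-convex optimization through divergence
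decomposition. arXiv:2502.14060, 2025.

\bibitem[van~der Vaart and Wellner(1996)]{vdv1996}
A.~van~der Vaart and J.~Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix

\section{Complete Proofs of Theorems~\ref{thm:qg}, \ref{thm:rsi}
and~\ref{thm:qc}}\label{app:lb}

\subsection{Function Construction}

Let $\gamma\in(0,1]$, with $\gamma=1$ when $d=1$. Define
\[
(q,\lambda)=\begin{cases}(1,\,1),&d=1,\\ (e^{1/\gamma-1},\,1),&d=2,\\
(\gamma^{-2/(d-2)},\,\gamma),&d\ge3,\end{cases}
\qquad r=\frac1{2q}.
\]
Thus $q\ge1$ and $\gamma\le\lambda\le1$. The well is
\[
W(x)=\frac\gamma\lambda\,w\Bigl(\frac{\norm x}{r}\Bigr),\qquad
w(s)=\begin{cases}(3-\lambda)s^2-(2-\lambda)s^3,&0\le s\le1,\\
1+\lambda(s^\gamma-1)/\gamma,&s\ge1.\end{cases}
\]

\begin{lemma}\label{lem:well}
The function $W$ has the following properties.
\begin{itemize}
\item[(a)] It is $24q^2$-smooth.
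\item[(b)] $W(0)=0$, $\ip{\nabla W(x)}{x}\ge\gamma W(x)$ and
$W(x)\ge\min\{1,4\norm x^2\}$.
\item[(c)] $\norm{\nabla W(x)}^2\le100\gamma^2$ for $\norm x\ge1/2$, and the
average of $\norm{\nabla W}^2$ over $B(0,1/2)$ is at most $309\gamma^\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both pieces give $w(1)=1$ and $w'(1)=\lambda$. Also $w'(0)=0$, and $|w''|\le6$
on both pieces. Hence $|w'(s)/s|\le6$. The gradient of $x\mapsto w(\norm x)$ is
locally Lipschitz, and almost everywhere the eigenvalues of its Jacobian are among
$w''(s)$ and $w'(s)/s$, where $s=\norm x$. So $W$ is $(6/r^2)$-smooth.

(b) On $[0,1]$ we have $w\ge0$ and
\[
sw'-\lambda w=(3-\lambda)(2-\lambda)s^2(1-s)\ge0,\qquad
2w-sw'=(2-\lambda)s^3\ge0.
\]
On $[1,\infty)$ we have $w\ge1$ and $sw'=\gamma w+\lambda-\gamma$. Therefore
$\gamma w\le sw'\le2w$ everywhere. This gives the first inequality, and shows that
$w$ is nondecreasing and $w(s)/s^2$ is nonincreasing. At $\norm x=1/2$,
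\[
W(x)=\frac\gamma\lambda w(q)\ge\frac\gamma\lambda(1+\lambda\log q)\ge1
\]
in each of the three cases. The two monotonicity properties give the last
inequality.

(c) For $\rho=\norm x\ge r$ we have
$\norm{\nabla W(x)}=\gamma(2q)^\gamma\rho^{\gamma-1}$. The factor $(2q)^\gamma$
equals $2$ for $d=1$, is at most $e$ for $d=2$, and is at most
$2\gamma^{-2\gamma}\le2e^{2/e}<5$ for $d\ge3$. Thus
$\norm{\nabla W(x)}\le5\gamma/\min\{\rho,1\}$, which gives the first claim.

On $[0,1]$ we have $0\le w'\le(3-\lambda)^2/(3(2-\lambda))\le3/2$. The ball
$B(0,r)$ occupies a fraction $q^{-d}$ of $B(0,1/2)$, so it contributes at most
$9(\gamma/\lambda)^2q^{2-d}=9\gamma^2$ to the average. The rest contributes at most
\[
25\gamma^2\,d\,2^d\int_r^{1/2}\rho^{d-3}\,d\rho .
\]
This is $0$ for $d=1$, equals $200\gamma^2\log q\le200\gamma$ for $d=2$, and is at
most $100\gamma^2d/(d-2)\le300\gamma^2$ for $d\ge3$.
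\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\tau\in(0,1]$ and $y\ge1$. Each of the following can be achieved with some
$\gamma\in[\tau,1]$, equal to $1$ if $d=1$.
\begin{itemize}
\item[(a)] $q^2\le y$ and
$\gamma^{-\alpha}\ge\frac13\min\{\tau^{-\alpha},\Psi_d(y)\}$.
\item[(b)] $q^2\gamma^{-\alpha/2}\le y$ and
$\gamma^{-\alpha/2}\ge\frac12\min\{\tau^{-\alpha/2},\Phi_d(y)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $d=1$ is immediate. For $d=2$, take
$1/\gamma=\min\{1/\tau,1+\frac13\log y\}$ in both parts. Then $q^3\le y$ and
$1/\gamma\le q$. For $d\ge3$, take $1/\gamma=\min\{1/\tau,y^{(d-2)/4}\}$ in (a). In
(b), take $1/\gamma=\min\{1/\tau,\Phi_d(y)\}$ and note that
$q^2/\gamma=\gamma^{-(d+2)/(d-2)}$.
\end{proof}

\subsection{Information-Theoretic Tools}

\begin{lemma}\label{lem:info}
Let $\pi$ be uniform on $B(0,R)$. For $z\in B(0,R)$, let
$\nabla f_z=\bar g+h_z$, where $\bar g$ does not depend on $z$ and all fields are
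jointly measurable. Suppose that, for some $b\le\sigma^2/(32T)$ and all $x$,
\begin{equation}\label{eq:energy}
\norm{h_z(x)}^2\le b\ \text{ if }\norm{x-z}\ge R/2,\qquad
\int_{\norm{x-z}<R/2}\norm{h_z(x)}^2\,\pi(dz)\le2^{-d}b.
\end{equation}
Let $\Pp_z$ be the law of a run of a given $T$-query algorithm on $f_z$ with the
Gaussian oracle. Then $\Pp_z(\norm{\hat x-z}\ge R/2)\ge1/8$ for some $z$.
\end{lemma}

\begin{proof}
We may assume that exactly $T$ queries are made. A run consists of the random seed,
the queries $x_t$, the answers $g_t$ and the output. Let $\Q$ be its law when the
answers are $\mathcal N(\bar g(x_t),\frac{\sigma^2}dI_d)$. Put
\[
\xi_t=g_t-\bar g(x_t),\qquad
S_{z,t}=\frac d{\sigma^2}\sum_{i\le t}\norm{h_z(x_i)}^2,\qquad
F_z=\{\norm{\hat x-z}<R/2\}\cup\{S_{z,T}>d/4\}.
\]

Fix a run. The queries at distance at least $R/2$ from $z$ contribute at most
$d/32$ to $S_{z,T}$. The contribution of the other queries has $\pi$-mean at most
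$2^{-d}d/32$. By Markov's inequality, $\pi(S_{z,T}>d/4)\le2^{-d}/7$. Also
$\pi(\norm{\hat x-z}<R/2)\le2^{-d}$. Fubini's theorem gives
\begin{equation}\label{eq:Q}
\int\Q(F_z)\,\pi(dz)\le\tfrac87\,2^{-d}.
\end{equation}

The density of $\Pp_z$ with respect to $\Q$ is
\[
\cL_z=\exp\Bigl(\frac d{\sigma^2}\sum_{t\le T}\ip{h_z(x_t)}{\xi_t}
-\frac12S_{z,T}\Bigr).
\]
Define $\tilde S_z$ and $\tilde\cL_z$ like $S_{z,T}$ and $\cL_z$, with $h_z(x_t)$
replaced by $h_z(x_t)\one\{S_{z,t}\le d/4\}$. This vector is determined before
$\xi_t$ is drawn. Successive Gaussian integrations therefore give
$\E_\Q\tilde\cL_z=1$ and $\E_\Q[\tilde\cL_z^2e^{-\tilde S_z}]=1$. Since
$\tilde S_z\le d/4$, we get $\E_\Q\tilde\cL_z^2\le e^{d/4}$. Outside $F_z$ we have
$\tilde\cL_z=\cL_z$. Hence
\[
\Pp_z(F_z)=1-\E_\Q[\tilde\cL_z\one_{F_z^c}]=\E_\Q[\tilde\cL_z\one_{F_z}]
\le\sqrt{e^{d/4}\,\Q(F_z)}.
\]
By Jensen's inequality and \eqref{eq:Q},
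\[
\int\Pp_z(F_z)\,\pi(dz)\le\sqrt{\tfrac87\,(e^{1/4}/2)^d}
\le\sqrt{\tfrac47\,e^{1/4}}<\tfrac78.\qedhere
\]
\end{proof}

\subsection{The Three Classes}

For a depth $H>0$ and $z\in B(0,R)$, put $W_z(x)=H\,W((x-z)/R)$. By
Lemma~\ref{lem:well}, $W_z$ is $(24q^2H/R^2)$-smooth and $\gamma$-QC, and $z$ is its
only minimizer. It is at least $H$ when $\norm{x-z}\ge R/2$. The fields
$\nabla W_z$ satisfy \eqref{eq:energy} with
\[
b=b_W:=309\gamma^\alpha H^2/R^2.
\]

For small $\kappa$ we use the functions $\frac\mu2\norm{x-z}^2$ with
$R=\sigma/(10\mu\sqrt T)$. They lie in $\QC\cap\QG$ and in $\RSI$ when
$T\ge\sigma^2/(\mu D)^2$. Lemma~\ref{lem:info} applies with $\bar g(x)=\mu x$ and
$b=\mu^2R^2$, and gives an error of at least $\mu R^2/64$. This proves
Theorem~\ref{thm:qg} for $\kappa<100$ and Theorem~\ref{thm:rsi} for $\kappa<2$.

\begin{proof}[Proof of Theorem~\ref{thm:qg} for $\kappa\ge100$]
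Take $\gamma$ from Lemma~\ref{lem:gamma}(a) with $y=\kappa/100$. Set
\[
R=\frac{\sigma\gamma^{-\alpha/2}}{400\mu\sqrt T}\le D,\qquad H=4\mu R^2,\qquad
U(x)=\mu(\norm x-R)_+^2,\qquad f_z=W_z+U.
\]
The function $U$ is convex and $2\mu$-smooth, and it vanishes at $z$. Thus
$\ip{\nabla U(x)}{x-z}\ge U(x)\ge0$, so $f_z$ is $\tau$-QC with unique minimizer
$z$. Its smoothness constant is at most $96q^2\mu+2\mu\le0.96L+2\mu\le L$.

We check QG. If $\norm{x-z}\le R/2$, then $f_z(x)\ge16\mu\norm{x-z}^2$. Otherwise,
\[
f_z(x)\ge4\mu R^2+\mu(\norm x-R)_+^2\ge\frac\mu2\bigl(2R+(\norm x-R)_+\bigr)^2
\ge\frac\mu2\norm{x-z}^2.
\]
Finally, $b_W=0.0309\,\sigma^2/T<\sigma^2/(32T)$. Lemma~\ref{lem:info} with
$\bar g=\nabla U$ gives an expected error of at least
$H/8=c\sigma^2\gamma^{-\alpha}/(\mu T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rsi} for $\kappa\ge2$]
Take $\gamma$ from Lemma~\ref{lem:gamma}(b) with $y=\kappa$ and with $1/\kappa$ in
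place of $\tau$. Then $\gamma^{-\alpha/2}\ge\Phi_d(\kappa)/2$. Set
\[
R=\frac{\sigma}{10\mu\sqrt T}\le D,\qquad
H=\frac{\mu R^2\gamma^{-\alpha/2}}{48},\qquad
f_z(x)=W_z(x)+\frac\mu2\norm{x-z}^2.
\]
This function is $\mu$-RSI, because $\ip{\nabla W_z(x)}{x-z}\ge0$. Its smoothness
constant is at most $\mu q^2\gamma^{-\alpha/2}/2+\mu\le L/2+\mu\le L$. With
$\bar g(x)=\mu x$ we have $h_z=\nabla W_z-\mu z$. So \eqref{eq:energy} holds with
\[
b=2b_W+2\mu^2R^2\le3\mu^2R^2<\sigma^2/(32T).
\]
Lemma~\ref{lem:info} gives an expected error of at least $H/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qc}]
Take $\gamma$ from Lemma~\ref{lem:gamma}(b) with $y=\Lambda$. Set $R=D$,
$H=D\sigma\gamma^{-\alpha/2}/(100\sqrt T)$ and $f_z=W_z$. The smoothness constant
is at most $0.24\,Lq^2\gamma^{-\alpha/2}/\Lambda\le L$, and
$b_W=0.0309\,\sigma^2/T$. Lemma~\ref{lem:info} with $\bar g=0$ gives an expected
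error of at least $H/8$.
\end{proof}

\section{Technical Results}\label{app:tech}

From now on, every subroutine uses fresh queries, so its guarantee holds
conditionally on the past. We use the standard consequences of smoothness
$\Gamma(x)\le\frac L2\dist(x)^2$ and $\norm{\nabla f(x)}^2\le2L\Gamma(x)$. For an
accuracy $\eta>0$, let
\[
p(\eta)=\frac{\sigma^2}{\eta^2}+\frac L\eta .
\]
Note that $p(\eta/t)\le t^2p(\eta)$ for $t\ge1$.

\begin{lemma}\label{lem:line}
\begin{itemize}
\item[(a)] If $\norm{x-y}\le\ell$, then $m$ queries give an estimate of $f(y)-f(x)$
with absolute bias at most $L\ell^2/(2m)$ and variance at most $\sigma^2\ell^2/m$.
For $m=\lceil4\ell^2p(\eta)\rceil$, its mean squared error is at most $\eta^2$.
\item[(b)] Let $P$ be a polygonal path with $k$ pieces and length at most $\ell$.
With at most $k+1+64\ell^2p(\eta)$ queries, one can find $\hat x\in P$ such that
$\E f(\hat x)\le\min_Pf+\eta$.
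\end{itemize}
\end{lemma}

\begin{proof}
For a step from $x'$ to $x''$, query $x'$ and estimate $f(x'')-f(x')$ by
$\ip{g}{x''-x'}$. The absolute bias is at most $\frac L2\norm{x''-x'}^2$ and the
variance is at most $\sigma^2\norm{x''-x'}^2$. Summing over $m$ equal steps gives
(a).

For (b), let $m=\lceil64\ell^2p(\eta)\rceil$ and cut $P$ into at most $k+m$ straight
steps of length at most $\ell/m$. The partial sums estimate $f$ at all the nodes,
up to a common constant. By Doob's $L^2$ inequality, the largest absolute error has
expectation at most $2\sigma\ell/\sqrt m+L\ell^2/(2m)$. By smoothness, some node has
value at most $\min_Pf+L\ell^2/(8m^2)$. The node with the smallest estimate thus has
expected excess at most $4\sigma\ell/\sqrt m+9L\ell^2/(8m)\le\eta$.
\end{proof}

The planar algorithm uses two published facts.

\begin{lemma}[\citealp{goldberg1995}, Theorem~2.2]\label{lem:gj}
Consider a family of subsets of a Euclidean space, indexed by $k$ real parameters.
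Suppose that membership is given by one Boolean formula in at most $k$ polynomial
inequalities, each of degree at most $k$ in the point and the parameters. Then the
VC dimension of the family is bounded by a function of $k$.
\end{lemma}

\begin{lemma}[\citealp{vdv1996}, Theorems~2.6.7 and~2.14.1]\label{lem:vc}
Let $\mathcal H$ be a countable class of measurable real functions whose subgraphs
have VC dimension at most $k$. Let $\bar h$ be measurable with $|h|\le\bar h$ for
all $h\in\mathcal H$. For i.i.d.\ $X_1,\dots,X_m$ with $\E\bar h(X_1)^2<\infty$,
\[
\E\sup_{h\in\mathcal H}\Bigl|\frac1m\sum_{i=1}^mh(X_i)-\E h(X_1)\Bigr|^2
\le\frac{C_k}m\,\E\bar h(X_1)^2,
\]
where $C_k$ depends only on $k$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:local} for $d\ne2$}\label{app:tour}

For $d=1$, apply Lemma~\ref{lem:line}(b) to the interval $[x_0-R,x_0+R]$. Now let
$d\ge3$.

\paragraph{Algorithm.}
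Let $n\ge0$ be the least integer with $4^n\ge M$, and let $r_j=2^{-j}R$. Put
$N_0=\{x_0\}$. For $1\le j\le n$, extend $N_{j-1}$ to a maximal set
$N_j\subset B(x_0,R)$ whose pairwise distances exceed $r_j$. Each $N_j$ covers the
ball at radius $r_j$. Form a tree whose level $j$ is a copy of $N_j$, by attaching
each point of $N_j$ to a nearest point of $N_{j-1}$. Comparing volumes shows that
$|N_j|\le(3\cdot2^j)^d$ and that a node has at most $5^d$ children. Every node above
level $n$ has a child, since the nets are nested.

Each leaf is its own champion. For $j=n,\dots,1$ and each node $v$ of level $j-1$,
consider the champions $y$ of the children of $v$. They lie within $4r_j$ of $v$.
Estimate each $f(y)-f(v)$ by Lemma~\ref{lem:line}(a), with accuracy
\[
\eta_j=\frac{\eps}{20}\,5^{-d/2}\,2^{-(n-j)/3}.
\]
The one with the smallest estimate becomes the champion of $v$. Return the champion
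of the root.

\paragraph{Error.}
Suppose that $\dist(x_0)\le R$, and fix a leaf within $r_n$ of a minimizer. At this
leaf, $\Gamma\le Lr_n^2/2\le\eps/2$. Consider its ancestor at level $j-1$. The value
of the champion of this ancestor exceeds the value of the champion of any child by
at most twice the largest of at most $5^d$ absolute estimation errors. That quantity
has expectation at most $2\cdot5^{d/2}\eta_j$. Summing along the fixed branch gives
\[
\E\,\Gamma(\hat x)\le\frac\eps2+\frac\eps{10}\sum_{i\ge0}2^{-i/3}\le\eps.
\]

\paragraph{Number of Queries.}
The total is at most
\[
\sum_{j=1}^n(3\cdot2^j)^d\bigl(1+64r_j^2p(\eta_j)\bigr)
\le C\,15^d\,2^{n(d-2)}\Bigl(4^n+R^2p(\eps)\sum_{i\ge0}2^{-i(d-2-2/3)}\Bigr).
\]
The series is bounded by a universal constant, because $d\ge3$. Also $4^n\le4M$,
$15^d\le(15^6)^{(d-2)/2}$ and $R^2p(\eps)=\sigma^2R^2/\eps^2+M$. The stated bound
follows. \qed

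\section{Proof of Theorem~\ref{thm:local} for $d=2$}\label{app:plane}

\paragraph{Additional Notation.}
Squares are axis-parallel, and half-open unless stated otherwise. A square $u$ has
side $\ell_u$ and area $|u|$. Its children are its four quarters. The set
$\cD_n(u)$ consists of $u$ and its descendants of the first $n$ generations. Let
$u^+$ be the closed concentric square of side $10\ell_u$, and let $\cS(u)$ be the
set of segments of length $\ell_u$ contained in $u^+$. Define
\[
A(s)=\avg_s\Gamma,\qquad a(u)=\min_{s\in\cS(u)}A(s),
\]
where $\avg$ is the average with respect to length or area. Fix a countable dense
subset $\cS_0(u)$ of $\cS(u)$. If $u$ is a child of $v$, then
\begin{equation}\label{eq:nest}
B(y,2\ell_v)\subset v^+\qquad\text{for all }y\in u^+.
\end{equation}
Let $x^*$ be the minimizer nearest to $x_0$.

The proof has four parts: the geometry of $a$, its estimation, a test for a
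decrease of $a$, and the search.

\subsection{Geometry}

Every point between $y$ and $y_p$ has projection $y_p$. So the function
$k(t)=\Gamma(y_p+t(y-y_p))$ satisfies $tk'(t)\ge\tau k(t)$, where $\tau=0$ under
RSI. It follows that
\begin{equation}\label{eq:ray}
\Gamma(y_p+t(y-y_p))\le t^\tau\,\Gamma(y),\qquad 0<t\le1.
\end{equation}

\begin{lemma}\label{lem:geom}
Let $V$ be a square and $n\ge1$.
\begin{itemize}
\item[(a)] If $x^*\notin V^+$, then $a(u)\ge a(v)$ for all $u\subset v$ in
$\cD_n(V)$.
\item[(b)] Suppose that $B(x^*,\ell_V/8)\subset V$ and $a(V)\ge2\eps$. If
$L4^{-n}\ell_V^2\le2\eps$ or $n\ge3+2/\tau$, then $a(u)\le a(V)-\eps$ for some
$u\in\cD_n(V)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) It suffices to treat a child $u$ of $v$. Let $y\in u^+$. By \eqref{eq:nest},
$B(y,2\ell_v)\subset v^+\subset V^+$, so $\norm{y-x^*}>2\ell_v$. If
$\norm{y-y_p}\ge\ell_v$, take the segment of length $\ell_v$ from $y$ toward $y_p$.
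Otherwise $\norm{y_p-x^*}>\ell_v$, and we take the segment of length $\ell_v$ from
$y_p$ toward $x^*$, which lies in $\cX^*$. In both cases the segment lies in
$B(y,2\ell_v)$, and $\Gamma\le\Gamma(y)$ on it. Thus
$a(v)\le\min_{u^+}\Gamma\le a(u)$.

(b) Write $\ell=\ell_V$. A segment of length $2^{-n}\ell$ that starts in $V$ belongs
to $\cS(u)$ for some $u\in\cD_n(V)$. So it suffices to find such a segment on which
$\Gamma\le a(V)/2$. If $L4^{-n}\ell^2\le2\eps$, any segment starting at $x^*$ will
do.

Suppose now that $n\ge3+2/\tau$. If some minimizer is at distance at least $\ell/8$
from $x^*$, take the segment from $x^*$ toward it. Otherwise
$\cX^*\subset B(x^*,\ell/8)\subset V$. At least half of a segment attaining $a(V)$
lies outside $B(x^*,\ell/4)$. That part contains a point $y$ with
$\Gamma(y)\le2a(V)$, and $\norm{y-y_p}\ge\ell/8$. By \eqref{eq:ray}, on the segment
of length $2^{-n}\ell$ from $y_p$ toward $y$ we have
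$\Gamma\le2^{(3-n)\tau}\cdot2a(V)\le a(V)/2$.
\end{proof}

\subsection{Estimation}

One uniform sample serves all scales at once.

\begin{lemma}\label{lem:est}
Let $v$ be a square, $n\ge1$ and $\eta>0$. With at most $C(1+n\ell_v^2p(\eta))$
queries, one can form estimates $\hat A(u,s)$, for $u\in\cD_n(v)$ and
$s\in\cS_0(u)$, such that for every $z\in v$ the quantity
\[
Z(z)=\max_{u\in\cD_n(v):\,z\in u}\ \sup_{s\in\cS_0(u)}
\bigl|\hat A(u,s)-A(s)+\avg_{v^+}\Gamma\bigr|
\]
satisfies $\E Z(z)^2\le\eta^2$.
\end{lemma}

\begin{proof}
We first express the target as an integral of $\nabla f$.

\emph{From $s$ to $u^+$.} Write $u^+=J_1\times J_2$. After exchanging the
coordinates if necessary, $s$ is the graph of an affine function $k$ over an
interval $I\subset J_1$ with $|I|\ge\ell_u/\sqrt2$. Let $F_I$ be the distribution
function of the uniform law on $I$. For laws $\nu_1,\nu_2$ on a compact interval
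with distribution functions $F_1,F_2$, and a $C^1$ function $h$, integration by
parts gives $\int h\,d\nu_2-\int h\,d\nu_1=\int h'(F_1-F_2)$. Apply this first on
each vertical line over $I$, and then to the vertical averages of $\Gamma$ as a
function of $y_1$. We get $\avg_{u^+}\Gamma-A(s)=\int\ip{\psi}{\nabla f}$, where
\[
\psi(y)=\one_{u^+}(y)\left(\frac{F_I(y_1)-F_{J_1}(y_1)}{|J_2|},\
\frac{\one_I(y_1)}{|I|}\bigl(\one\{y_2\ge k(y_1)\}-F_{J_2}(y_2)\bigr)\right).
\]
Here $\norm{\psi}\le2/\ell_u$. For $z\in u$ and $y\in u^+$ we have
$\ell_u+\norm{y-z}\le9\ell_u$.

\emph{From $u^+$ to $v^+$.} If $u=v$, put $\chi=0$. Otherwise, the homothety of
ratio $t_0=\ell_u/\ell_v$ that maps $v^+$ onto $u^+$ has a fixed point $o\in u^+$,
which is interior to $v^+$. The squares $K_t=o+t(v^+-o)$ increase from
$K_{t_0}=u^+$ to $K_1=v^+$, and
\[
\frac{d}{dt}\avg_{K_t}\Gamma=\frac1{t^3|v^+|}\int_{K_t}\ip{y-o}{\nabla f(y)}\,dy.
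\]
Let $t(y)=\min\{t\ge t_0:y\in K_t\}$. Integrating over $t$ gives
$\avg_{v^+}\Gamma-\avg_{u^+}\Gamma=\int\ip{\chi}{\nabla f}$, where
\[
\chi(y)=\one_{v^+}(y)\,\frac{t(y)^{-2}-1}{2|v^+|}\,(y-o).
\]
The points $y$, $o$ and $z\in u$ all lie in $K_{t(y)}$, whose diameter is at most
$15t(y)\ell_v$. So $\norm{\chi(y)}\le1/(t(y)\ell_v)$ and
$\ell_u+\norm{y-z}\le16t(y)\ell_v$.

Put $\varphi_{u,s}=\psi+\chi$. This field vanishes outside $v^+$, and
\begin{equation}\label{eq:field}
\int\ip{\varphi_{u,s}}{\nabla f}=\avg_{v^+}\Gamma-A(s),\qquad
\norm{\varphi_{u,s}(y)}\le\frac{34}{2^{-n}\ell_v+\norm{y-z}}\quad(z\in u).
\end{equation}
The function $t(y)$ is the maximum of $t_0$ and four affine functions of $y$. Thus
$\varphi_{u,s}(y)$ is piecewise rational in $y$ and in the coordinates of
$v,u,s,o$, with pieces defined by polynomial inequalities. The number of pieces and
all degrees are bounded independently of $n$. By Lemma~\ref{lem:gj}, the subgraphs
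of the functions $(y,\zeta)\mapsto\ip{\varphi_{u,s}(y)}{\zeta}$ on $\R^2\times\R^2$
have VC dimension at most a universal constant.

\emph{The estimator.} Let $m$ be the least perfect square with
$m\ge C_1n\ell_v^2p(\eta)$, where $C_1$ is a large universal constant. Cut $v^+$
into $m$ equal squares and query their centers. The resulting piecewise constant
field $\tilde g$ satisfies
$\E\norm{\tilde g(y)-\nabla f(y)}^2\le\sigma^2+50L^2\ell_v^2/m$ on $v^+$. Next,
query $m$ independent uniform points $Y_i\in v^+$, with answers $g_i$. Put
$\zeta_i=g_i-\tilde g(Y_i)$ and
\[
\hat A(u,s)=-\int\ip{\varphi_{u,s}}{\tilde g}
-\frac{|v^+|}m\sum_{i=1}^m\ip{\varphi_{u,s}(Y_i)}{\zeta_i}.
\]
Given $\tilde g$, the pairs $(Y_i,\zeta_i)$ are i.i.d., and $\hat A(u,s)$ has mean
$A(s)-\avg_{v^+}\Gamma$. Fix $z$. Apply Lemma~\ref{lem:vc} conditionally on
$\tilde g$, with the envelope from \eqref{eq:field}, and then average over
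$\tilde g$. This gives
\[
\E Z(z)^2\le\frac{C|v^+|}m\int_{v^+}
\frac{2\sigma^2+50L^2\ell_v^2/m}{(2^{-n}\ell_v+\norm{y-z})^2}\,dy
\le\frac{Cn\ell_v^2}m\Bigl(\sigma^2+\frac{L^2\ell_v^2}m\Bigr).
\]
The right side is at most $\eta^2$ when $C_1$ is large enough. The number of queries
is $2m$.
\end{proof}

We write $\hat a(u)=\inf_{s\in\cS_0(u)}\hat A(u,s)$. Since $A$ is continuous,
\begin{equation}\label{eq:diff}
\bigl|(\hat a(v)-\hat a(u))-(a(v)-a(u))\bigr|\le2Z(z)\qquad\text{for all }z\in u.
\end{equation}

\subsection{Testing for a Decrease}

The test takes a square $V$, an integer $n\ge1$ and $\eps>0$. Put
\[
\eps_i=2^{-i}\eps/8,\qquad \eta_i=2^{-i}\eps_i/100,\qquad \cC_0=\{V\}.
\]
Each $\cC_i$ will be a family of disjoint squares of $\cD_n(V)$, and $|\cC_i|$
denotes its total area. Round $i=0,1,\dots$ has three steps.
\begin{enumerate}
\item For each $v\in\cC_i$, apply Lemma~\ref{lem:est} with parameters $n$ and
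$\eta_i$. Flag every $u\in\cD_n(V)$ with $u\subset v$ and
$\hat a(u)\le\hat a(v)-\eps_i$. Note that $v$ itself is not flagged.
\item Among the parents of the squares flagged in this round, let $\cC_{i+1}$
consist of those that are maximal under inclusion.
\item If $\cC_{i+1}$ is empty, answer \textsc{no}. If
$|\cC_{i+1}|>32^{-(i+1)}|V|$, answer \textsc{yes}. Otherwise continue.
\end{enumerate}

\begin{lemma}\label{lem:test}
The test always stops, after at most $C(4^n+n\ell_V^2p(\eps))$ queries.
\begin{itemize}
\item[(a)] If $x^*\notin V^+$, it answers \textsc{no} with probability at least
$3/4$.
\item[(b)] If $a(u^*)\le a(V)-\eps$ for some $u^*\in\cD_n(V)$, it answers
\textsc{yes} with probability at least $3/4$.
\end{itemize}
\end{lemma}

\begin{proof}
A nonempty family has area at least $4^{-n}|V|$, so there are at most $n$ rounds. If
round $i$ is run, then $\cC_i$ has area at most $32^{-i}|V|$ and has at most
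$32^{-i}4^n$ members. Also $p(\eta_i)\le C16^ip(\eps)$. Summing over $i$ gives the
number of queries.

Conditionally on the earlier rounds, each point $z$ covered by $\cC_i$ satisfies, in
round $i$,
\begin{equation}\label{eq:cheb}
\Pp\bigl(Z(z)\ge\eps_i/2\bigr)\le4^{-i}/2500.
\end{equation}

(a) By Lemma~\ref{lem:geom}(a) and \eqref{eq:diff}, every point $z$ of a flagged
square has $Z(z)\ge\eps_i/2$. By \eqref{eq:cheb} and Fubini's theorem, the union of
the flagged squares has conditional expected area at most $|\cC_i|/2500$. Each
member of $\cC_{i+1}$ has a flagged child, so $|\cC_{i+1}|$ is at most four times
this area. Treating families that are never constructed as empty, we get
$\E|\cC_i|\le625^{-i}|V|$. By Markov's inequality, the probability of \textsc{yes}
is at most $\sum_{i\ge1}(32/625)^i<1/4$.

(b) Fix $z\in u^*$. By \eqref{eq:cheb}, with probability at least $3/4$ we have
$Z(z)<\eps_i/2$ in every round $i$ in which $\cC_i$ covers $z$. On this event, we
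show by induction that every constructed family $\cC_i$ has a member
$v\supset u^*$ with
\[
a(v)\ge a(V)-2\sum_{j<i}\eps_j.
\]
This is clear for $i=0$. Suppose it holds for $i$ and that round $i$ is run. Then
$a(v)-a(u^*)\ge\eps/2\ge4\eps_i$, so $u^*$ is flagged by \eqref{eq:diff}. Hence some
$v'\in\cC_{i+1}$ satisfies $u^*\subset v'\subset v$. The square $v'$ is not flagged,
for otherwise its parent would contradict its maximality. By \eqref{eq:diff} again,
$a(v')\ge a(v)-2\eps_i$. This completes the induction. So no constructed family is
empty, and the answer is \textsc{yes}.
\end{proof}

\subsection{The Search}

\paragraph{A Guarantee in Probability.}
Let $n=\min\{\lceil\log_4(4M)\rceil,\lceil3+2/\tau\rceil\}$. Then $n\le CG_2(M)$ and
$4^n\le16M$. Let $Q_0$ be the closed square of side $2R$ centered at $x_0$. Stage
$k=0,1,\dots$ starts from a closed square $Q_k$ of side $\ell_k=2^{1-k}R$.
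\begin{enumerate}
\item If $L\ell_k^2\le\eps$, return the center of $Q_k$.
\item Cut $Q_k$ into $1600$ closed cells of side $\ell_k/40$. For each cell, let $V$
be the concentric square of side $\ell_k/20$. Run the test on $V$ independently
$C(k+1)$ times, and take a majority vote.
\item If some $V$ is voted \textsc{yes}, choose one, set $Q_{k+1}=V^+$ and go to the
next stage.
\item Otherwise, apply Lemma~\ref{lem:est} to each $V$, with one generation and
accuracy $\eps$. Choose $s_V\in\cS_0(V)$ with $\hat A(V,s_V)\le\hat a(V)+\eps$. Join
the $1600$ segments $s_V$ into a polygonal path. Return the point given by
Lemma~\ref{lem:line}(b) on this path, with accuracy $\eps$.
\end{enumerate}

In the maximum norm, the center of $Q_k$ is within $2R-\ell_k$ of $x_0$, and each
$V^+$ is within $3\ell_k/4$ of this center. So the output lies in $B(x_0,3R)$, and
the final path has length at most $CR$. Tests are run only while $4^k<4M$. By
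Lemmas~\ref{lem:line}, \ref{lem:est} and~\ref{lem:test}, the number of queries is at
most
\begin{equation}\label{eq:cost}
C\sum_{k:\,4^k<4M}(k+1)\bigl(M+n4^{-k}R^2p(\eps)\bigr)
\le C\Bigl(G_2(M)\frac{\sigma^2R^2}{\eps^2}+M\log^2(2M)\Bigr).
\end{equation}

Suppose that $\dist(x_0)\le R$. Call a vote wrong if it is \textsc{yes} in case (a)
of Lemma~\ref{lem:test}, or \textsc{no} in case (b). By Hoeffding's inequality, we
can choose the constant in step~2 so that each vote of stage $k$ is wrong with
conditional probability at most $2^{-k}/25600$. Then, with probability at least
$7/8$, no vote is wrong.

On this event, $x^*\in Q_k$ at every stage. If the search ends in step~1, its output
has $\Gamma\le\eps$. If it ends in step~4, consider a cell containing $x^*$. The
corresponding square $V$ contains $B(x^*,\ell_V/8)$ and was voted \textsc{no}. Since
$\ell_V\le R$, our choice of $n$ meets one of the two conditions on $n$ in
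Lemma~\ref{lem:geom}(b). Hence $a(V)<2\eps$. For any fixed $z\in V$ we have
$A(s_V)\le a(V)+\eps+2Z(z)$. So, conditionally on the votes,
$\E\,\Gamma(\hat x)\le6\eps$. Markov's inequality now gives
\begin{equation}\label{eq:prob}
\Pp\bigl(\Gamma(\hat x)\le48\eps\bigr)\ge3/4.
\end{equation}

\paragraph{A Guarantee in Expectation.}
Let $J=\lceil\log_4(4M)\rceil$. For $j=1,\dots,J$, run the search independently with
accuracy $j\eps$, and call its output $y_j$. If $j>M$, simply put $y_j=x_0$. Set
$\bar x_{J+1}=x_0$. For $j=J,\dots,1$, estimate $f(y_j)-f(\bar x_{j+1})$ by
Lemma~\ref{lem:line}(a) with accuracy $j\eps$, and let $\bar x_j$ be the point that
appears better. Return $\bar x_1$. Since $\sum_jj^{-2}<\infty$, \eqref{eq:cost}
shows that the total number of queries is at most
$C(G_2(M)\sigma^2R^2/\eps^2+M\log^3(2M))$.

Suppose again that $\dist(x_0)\le R$. Each comparison returns a point whose value
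exceeds the smaller of the two values by at most the absolute estimation error. So,
for every $j$,
\[
\E[\Gamma(\bar x_1)\mid y_1,\dots,y_J]\le\Gamma(y_j)+j^2\eps.
\]
Say that run $j$ succeeds if $\Gamma(y_j)\le48j\eps$. By \eqref{eq:prob}, the first
success is at $j$ with probability at most $4^{1-j}$. There is no success with
probability at most $4^{-J}\le1/(4M)$, and in any case
$\Gamma(\bar x_1)\le8LR^2$. Therefore
\[
\E\,\Gamma(\bar x_1)\le\sum_{j\ge1}4^{1-j}(48j+j^2)\eps+2\eps\le C\eps.
\]
Replacing $\eps$ by $\eps/C$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Theorem~\ref{thm:local} needs a bound on $\dist(x_0)$, whereas we will control this
distance only in mean square. The next lemma handles this.

\begin{lemma}\label{lem:adapt}
Let $f$ belong to $\QC$ or to $\RSI$. Let $0<\theta\le L$, $R>0$, and let $J\ge0$ be
an integer with $\dist(x_0)\le2^JR$. One can find $\hat x\in B(x_0,3\cdot2^JR)$ with
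\[
\E\,\Gamma(\hat x)\le14\,\theta\,\bigl(R^2+\dist(x_0)^2\bigr),
\]
using at most $C\,G_d(L/\theta)\,\sigma^2/(\theta R)^2+(J+1)K$ queries, where $K$
depends only on $d$ and $L/\theta$.
\end{lemma}

\begin{proof}
For $0\le j\le J$, put $R_j=2^jR$ and $\eps_j=\theta R_j^2$. Let $y_j$ be the output
of Theorem~\ref{thm:local} for $(x_0,R_j,\eps_j)$. In all these calls $M=L/\theta$.
Put $\bar x_0=y_0$. For $j=1,\dots,J$, the points $y_j$ and $\bar x_{j-1}$ are
within $6R_j$ of each other. Estimate $f(y_j)-f(\bar x_{j-1})$ by the median of
three independent estimates from Lemma~\ref{lem:line}(a), each with
\[
m_j=\bigl\lceil36\,(2/3)^j\sigma^2/(\theta R)^2+36M\bigr\rceil
\]
queries. Set $\bar x_j=y_j$ if the median is at most $-\eps_j$, and
$\bar x_j=\bar x_{j-1}$ otherwise. Return $\bar x_J$. Summing geometric series gives
the stated number of queries.

Let $e_j$ be the error of the median, and put $E_j=(|e_j|-\eps_j)_+$. In both
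outcomes of the comparison,
\begin{equation}\label{eq:switch}
f(\bar x_j)\le f(\bar x_{j-1})+E_j\qquad\text{and}\qquad
f(\bar x_j)\le f(y_j)+2\eps_j+E_j.
\end{equation}
Each of the three estimates has absolute bias at most $\eps_j/2$ and variance at
most $6^j\eps_0^2$. For the median to be far from the target, two of them must be.
Chebyshev's inequality gives
$\Pp(|e_j|>\eps_j/2+t)\le3\cdot36^j\eps_0^4/t^4$. Integrating over
$t\ge\eps_j/2$ gives $\E E_j\le8(9/16)^j\eps_0$. Hence
$\sum_{j\ge1}\E E_j\le11\eps_0$.

Let $i$ be the least index with $R_i\ge\dist(x_0)$. Then $\E\,\Gamma(y_i)\le\eps_i$
and $R_i\le\max\{R,2\dist(x_0)\}$. By \eqref{eq:switch},
$\E\,\Gamma(\bar x_J)\le3\eps_i+11\eps_0$, which gives the claim.
\end{proof}

In the rest of the proof, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with the
other parameters fixed. They are uniform over the functions and the oracles.

\paragraph{The Class $\QC$.}
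For $d\le2$, apply Theorem~\ref{thm:local} with $x_0=0$, $R=D$ and
$\eps=C_2\tau^{-\alpha/2}D\sigma/\sqrt T$. Here $G_d(M)\le\tau^{-\alpha}$,
$M\to\infty$ and $M=O(\sqrt T)$. If $C_2$ is a large universal constant, the number
of queries is at most $T/2+o(T)$.

For $d\ge3$, we recall the usual analysis of SGD. Start from $x_0=0$ with step size
$\beta=D/(\sigma\sqrt T)$, which is at most $\tau/(2L)$ for large $T$. With
$\delta_i=\E\dist(x_i)^2$,
\[
\delta_{i+1}\le\delta_i-2\beta\tau\,\E\Gamma(x_i)
+\beta^2\bigl(2L\,\E\Gamma(x_i)+\sigma^2\bigr)
\le\delta_i-\beta\tau\,\E\Gamma(x_i)+\beta^2\sigma^2.
\]
Summing shows that an iterate drawn uniformly from $x_0,\dots,x_{T-1}$ has expected
error at most $2D\sigma/(\tau\sqrt T)$.

\paragraph{The Class $\QC\cap\QG$.}
Put $\theta=\mu/224$, $\rho_k=2^{-k}D$ and $x^{(0)}=0$. Obtain $x^{(k+1)}$ by
applying Lemma~\ref{lem:adapt} at $x^{(k)}$, with $R=\rho_k$ and $J=3k$. By
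induction, $\dist(x^{(k)})\le4^kD=2^{3k}\rho_k$ always holds, so the lemma applies.
If $\E\dist(x^{(k)})^2\le\rho_k^2$, then
\[
\E\,\Gamma(x^{(k+1)})\le28\,\theta\rho_k^2=\tfrac\mu2\rho_{k+1}^2,
\]
and QG gives $\E\dist(x^{(k+1)})^2\le\rho_{k+1}^2$. Thus $N\ge1$ stages reach an
expected error of at most $\mu\rho_N^2/2$. They use at most
\[
C\,G_d(224\kappa)\,\frac{\sigma^2}{\mu^2\rho_N^2}+O(N^2)
\]
queries. Take the largest $N$ for which the first term is at most $T/2$. Then
$N=O(\log T)$. For large $T$, we have $N\ge1$ and the budget is respected. The error
is at most $C\,G_d(224\kappa)\,\sigma^2/(\mu T)$. This proves the claim for $d\le2$,
and gives the term $\Psi_d(C\kappa)$ for $d\ge3$.

The term $\tau^{-2}$ follows from \citet[Theorem~4.1]{saad2025}. That theorem states
that, on an $L$-smooth, $\tau$-QC and $\mu$-QG function, SGD started at $x_1$ with
step sizes $4/(\tau\mu(t+16\kappa/\tau^2))$ has a randomly selected iterate with
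\[
\E\,\Gamma(\hat x)\le\frac{\mu(1+16\kappa/\tau^2)^2}{2T(T+1)}\dist(x_1)^2
+\frac{16\sigma^2}{\tau^2\mu(T+1)}.
\]
We run whichever of the two algorithms has the better guarantee.

\paragraph{The Class $\RSI$.}
First run $t=\lfloor T/2\rfloor$ steps of SGD from $x_0=0$, with step sizes
$\beta_i=2/(\mu s_i)$, where $s_i=i+2\kappa^2$. Since $\beta_i\le\mu/L^2$, the
numbers $\delta_i=\E\dist(x_i)^2$ satisfy
\[
\delta_{i+1}\le(1-2\mu\beta_i+L^2\beta_i^2)\delta_i+\beta_i^2\sigma^2
\le\Bigl(1-\frac2{s_i}\Bigr)\delta_i+\frac{4\sigma^2}{\mu^2s_i^2}.
\]
Multiplying by $s_i(s_i-1)$ and summing gives, for every $i\ge1$,
\[
\delta_i\le\frac{4\kappa^4D^2}{i^2}+\frac{4\sigma^2}{\mu^2i}.
\]
In particular, $\E\norm{x_t}\le\sum_{i<t}\beta_i(L\sqrt{\delta_i}+\sigma)=O(T)$. Let
$x'=x_t$ if $\norm{x_t}\le T^3D$, and $x'=0$ otherwise. The second case has
probability $O(T^{-2})$. With $R=\sigma/(\mu\sqrt T)$, we get for large $T$
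\[
\dist(x')\le(T^3+1)D,\qquad \E\dist(x')^2\le9R^2.
\]

Put $\theta=C_3\,\mu\,\Phi_d(\kappa)$, where $C_3\ge C_0$ is a large universal
constant. If $\theta>L$, return $x'$, whose expected error is at most $9\theta R^2/2$.
Otherwise, apply Lemma~\ref{lem:adapt} at $x'$ with $J=O(\log T)$. The expected
error is then at most
\[
140\,\theta R^2=C\,\Phi_d(\kappa)\,\frac{\sigma^2}{\mu T}.
\]
It remains to count the queries. We have $G_d(L/\theta)\le\Phi_d(\kappa)^2$. This is
immediate for $d\le2$, and for $d\ge3$ it follows from
$C_0L/\theta\le\kappa^{4/(d+2)}$. So the lemma uses at most $CT/C_3^2+O(\log T)$
queries. This is at most $T/2$ when $C_3$ and $T$ are large enough. \qed

\end{document}
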